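# SHARP WORST-CASE SAMPLING RATES FOR STRONGLY CONVEX PROGRAMS WITH GENERIC SECOND ORDER DOMINANCE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sample average approximation of a program in $\mathbb R^n$ with a smooth strongly convex objective and a second order dominance constraint on a compact interval. The outcome is affine in the decision, the distributions are smooth with finite variance, and Slater's condition holds. Let $n\ge3$ and $r=\lceil n/2\rceil$. For almost every benchmark, uniformly over bounded linear perturbations of the objective, the solutions converge at the rate $N^{-r/(4r-3)}$ and the multipliers converge in the bounded Lipschitz norm at the rate $N^{-1/(4r-3)}$. If the returns satisfy a rank condition and are independent of the benchmark, both rates are attained on a nonempty open set of benchmarks, and no estimator improves them uniformly over $C^{2r}$ neighborhoods. In the same setting, the best uniform Hölder exponent of the KKT pairs in the pseudometric of Liu, Römisch and Xu is $1/(2r)$, and the worst rates for a single fixed problem are $N^{-2/5}$ and $N^{-1/5}$.

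**Key words.** Stochastic generalized equations, second order dominance, semi-infinite programming, sample average approximation, minimax lower bounds

**AMS subject classifications.** 90C15, 90C31, 90C34, 62C20.

## 1. Introduction.

This paper concerns the dominance constrained program

$$
\begin{aligned}
\min_{x\in\mathbb R^n}\quad& f(x)-v^\top x\\
\text{s.t.}\quad& h_P(x,\eta):=\mathbb E_P[(\eta-G(x,\xi))_+]-\mathbb E_P[(\eta-Y)_+]\le0,\quad\forall\eta\in I,
\end{aligned}\tag{1.1}
$$

where $I=[a,b]$ with $a<b$, $f$ is strongly convex, $v\in\mathbb R^n$, and $\xi=(R_0,R,Y)\in\mathbb R^{n+2}$ has distribution $P$. The outcome is $G(x,\xi)=R_0+R^\top x$. We call $(R_0,R)$ the returns and $Y$ the benchmark. The model is due to Dentcheva and Ruszczyński [5].

When $P$ is replaced by a measure $Q$, a *KKT pair* consists of a point $x$ and a finite nonnegative measure $\mu$ on $I$ such that

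$$
v\in\nabla f(x)+\int_I\partial_xh_Q(x,\eta)\,\mu(d\eta),\qquad h_Q(x,\cdot)\le0,\qquad\int_Ih_Q(x,\eta)\,\mu(d\eta)=0.\tag{1.2}
$$

We write $S(Q,v)$ for the set of these pairs. The multiplier $\mu$ represents the utility function $t\mapsto-\int(\eta-t)_+\mu(d\eta)$.

Liu, Römisch and Xu [11, Theorem 5.2] treat (1.2) as a stochastic generalized equation. They bound the change in its solutions by an unspecified function of a pseudometric $\mathscr D_S(Q,P)$, and by a linear function under metric regularity. For the empirical measure $P_N$ of $N$ independent observations, $\mathscr D_S(P_N,P)$ is of order $N^{-1/2}$. Two questions follow: (a) Do the KKT pairs converge at this rate when the constraint is smooth and generic? (b) If they do not, what is the true rate, and can another estimator do better?

We answer both questions under smoothness, finite variance and Slater's condition (Assumption 2.1). For almost every benchmark, the errors are $O(N^{-\alpha})$, uniformly over bounded sets of vectors $v$, with the following exponents. Multipliers are compared in the bounded Lipschitz norm.

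| $n$ | $1,2$ | $3,4$ | $5,6$ | $7,8$ | $2r-1,\ 2r$ $(r\ge2)$ |
|---|---|---|---|---|---|
| solutions | $1/2$ | $2/5$ | $1/3$ | $4/13$ | $r/(4r-3)$ |
| multipliers | $1/2$ | $1/5$ | $1/9$ | $1/13$ | $1/(4r-3)$ |

Our main result is the matching lower bound for $n\ge3$. If the returns satisfy a rank condition (Assumption 5.1) and are independent of $Y$, these exponents are attained on a nonempty open set of benchmarks. They are also minimax over neighborhoods in which $\mathbb E(\eta-Y)_+$ varies in the $C^{2r}$ norm. The slow rates occur at particular objectives, and we do not claim them for most $v$. No small smooth change of the benchmark removes all such objectives.

The closest earlier work is by Dentcheva and Römisch [4], who prove quantitative stability of values and solutions and a limit theorem for empirical optimal values. With quadratic growth, estimates of this kind give the rate $N^{-1/4}$ for solutions. For generic benchmarks, our bounds improve this rate in every dimension and show that $1/4$ is the best exponent independent of the dimension. Convergence of empirical solutions and stationary points is studied in [12, 14]. For Lipschitz and Hölder stability of deterministic semi-infinite programs, see [1, 10, 13]. Yang and Yuan [17] relate local minimax regret to geometry when the feasible set is known and a linear objective is estimated.

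Several ideas come from elsewhere. The transversality argument in Section 2.2 is of the type developed by Jongen and Zwier [9]. A gap between pointwise and uniform rates caused by merging atoms is known for finite mixtures, where moment matching and interpolation are also the main tools [7, 16]. The balance between a quartic and integrated Brownian motion, which underlies the exponent $2/5$, is familiar from convex regression [6].

Section 2 contains the assumptions and an interpolation inequality. Sections 3 and 4 give upper and lower bounds in terms of the order of contact between the two sides of the constraint. Section 5 expresses them in terms of the dimension.

We use the following notation. For a function $\varphi$ and a signed measure $\nu$ on $I$,

$$
\|\varphi\|_{C^k}:=\max_{i\le k}\sup_I|\varphi^{(i)}|,\qquad\|\nu\|_{-k}:=\sup\Big\{\int\varphi\,d\nu:\|\varphi\|_{C^k}\le1\Big\}.
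$$

Thus $\|\cdot\|_{-1}$ is the bounded Lipschitz norm. Lower bounds in this norm also hold in total variation. The letters $c,C$ denote positive constants that may change from line to line. All probability spaces are completed.

## 2. Preliminary results.

### 2.1. Assumptions and distances.

Let $g(x,\eta):=\mathbb E_P(\eta-G(x,\xi))_+$, $y_Q(\eta):=\mathbb E_Q(\eta-Y)_+$ and $y:=y_P$.

ASSUMPTION 2.1.

*(a) $f$ is twice continuously differentiable and $\nabla^2f\succeq\mathrm{Id}$;*

*(b) $\mathbb E_P\|\xi\|^2<\infty$, $g\in C^\infty(\mathbb R^{n+1})$ and $y\in C^\infty(\mathbb R)$;*

*(c) there are $x^\circ$ and $\gamma>0$ with $h_P(x^\circ,\cdot)\le-3\gamma$ on $I$.*

This assumption is in force throughout Sections 2–4. The densities of $G(x,\xi)$ and $Y$ are $\partial^2_\eta g(x,\cdot)$ and $y''$. We put

$$
A_x(\eta):=\nabla_xg(x,\eta),\qquad s_x(\eta):=y(\eta)-g(x,\eta),
$$

and call $s_x$ the *slack* of $x$.

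Fix an open ball $V_0$ containing all vectors $v$ under discussion. Call $(Q,v)$ *admissible* if $v\in V_0$, $Q$ has a finite first moment, and $h_Q(x^\circ,\cdot)\le-\gamma$ on $I$. By convexity, the inclusion in (1.2) says that $x$ minimizes the Lagrangian. Slater's condition gives $S(Q,v)\ne\emptyset$ for admissible data [1]. Every pair in this set satisfies

$$
f(x)-v^\top x\le f(x^\circ)-v^\top x^\circ-\gamma\mu(I).
$$

Hence $x$ lies in a fixed closed ball $K\ni x^\circ$, and $\mu(I)\le M$ for a fixed $M\ge1$.

For $0<\theta\le\gamma$, let $\mathscr U_r(\theta)$ be the set of measures $\tilde P$ under which the returns have the same law as under $P$ and

$$
y_{\tilde P}\in C^\infty(\mathbb R),\qquad\|y_{\tilde P}-y\|_{C^{2r}}\le\theta,\qquad\mathbb E_{\tilde P}Y^2\le\mathbb E_PY^2+1.
$$

For $\tilde P\in\mathscr U_r(\theta)$ and $Q$ with a finite first moment, put $e:=h_Q-h_{\tilde P}$ and

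$$
\epsilon_0(Q,\tilde P):=\sup_{K\times I}\Big(|e(x,\eta)|+\max_{B\in\partial_xh_Q(x,\eta)}\|B-A_x(\eta)\|\Big),\qquad\epsilon_1:=\epsilon_0+\sup_{K\times I}|\partial_\eta^+e|.
$$

If the pseudometric $\mathscr D_S$ of [11, Section 5] is formed over $K\times\{\mu:\mu(I)\le M\}$, it lies between two constant multiples of $\epsilon_0$. For the lower estimate, take point masses for $\mu$.

For a VC-subgraph class with envelope $F$, the expected supremum of $|\mathbb E_{\tilde P_N}-\mathbb E_{\tilde P}|$ is at most $C\|F\|_{L^2(\tilde P)}N^{-1/2}$, where $C$ depends only on the VC index [15, Theorems 2.6.7 and 2.14.1]. The support function of $\partial_xh_Q(x,\eta)$ in direction $u$ is

$$
\mathbb E_Q\big[(-u^\top R)_+\mathbf 1_{\{G\le\eta\}}-(u^\top R)_+\mathbf 1_{\{G<\eta\}}\big],
$$

and $\partial_\eta^+h_Q=Q(G\le\eta)-Q(Y\le\eta)$. The subgraphs of the individual terms here and in $h_Q$ are Boolean combinations of boundedly many half-spaces. For $\|u\|\le1$ they have the envelope $C(1+\|\xi\|)$. Therefore

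$$
\mathbb E\,\epsilon_1(\tilde P_N,\tilde P)\le CN^{-1/2}\quad\text{uniformly in }\tilde P\in\mathscr U_r(\theta).\tag{2.1}
$$

When $S(\tilde P,v)=\{(x,\mu)\}$, let $\Delta^x(Q,\tilde P,v)$ and $\Delta^\mu(Q,\tilde P,v)$ be the suprema of $\min\{1,\|x'-x\|\}$ and $\min\{1,\|\mu'-\mu\|_{-1}\}$ over $(x',\mu')\in S(Q,v)$. Both are defined to be $1$ if $S(Q,v)$ is empty.

### 2.2. Regular benchmarks.

Suppose that $y''>0$ on $I$. Every $\varphi\in C^\infty(I)$ has a smooth extension that is supported in a fixed compact subset of $\{y''>0\}$ and has $C^2(\mathbb R)$ norm at most $C\|\varphi\|_{C^2}$. If this norm is small, $y''+\varphi''$ is a probability density. Let $P[\varphi]$ be the product of the law of the returns and this density. Then $y_{P[\varphi]}=y+\varphi$, and the second moment of $Y$ changes by $2\int\varphi$. Thus all small smooth perturbations of $y$ on $I$ come from benchmarks.

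Let $x$ be feasible and let $\eta\in I$ be a zero of $s_x$ of multiplicity $k$. Put $m(\eta):=k-1$ if $a<\eta<b$, and $m(\eta):=k$ at an endpoint. Since $s_x\ge0$, a finite interior multiplicity is even, and always $m(\eta)\ge1$.

DEFINITION 2.2. *A feasible point $x$ is regular if the vectors $A_x^{(i)}(\eta)$, where $\eta$ runs over the zeros of $s_x$ in $I$ and $0\le i<m(\eta)$, are linearly independent. Its order is the largest multiplicity of a zero, or $0$ if there is none. The measure $P$ is regular if every feasible point is regular.*

At a regular point $\sum m(\eta)\le n$, so the order is at most $2\lceil n/2\rceil$. The next result gives the meaning of "almost every benchmark".

PROPOSITION 2.3. *For Lebesgue almost every polynomial $q$ of degree at most $2n+1$, every feasible point is regular when $y$ is replaced by $y+q$.*

*Proof.* A *pattern* is a finite list of distinct points $\eta_l$, each either a fixed endpoint or a variable interior point, together with integers $m_l\ge1$ such that $\sum m_l\le n+1$. Put $k_l=m_l+1$ for interior points and $k_l=m_l$ for endpoints. Define

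$$
\Theta(x,(\eta_l),q):=\big((s_x+q)^{(i)}(\eta_l)\big)_{l,\ 0\le i<k_l}.
$$

Since $\sum k_l\le2n+2$, Hermite interpolation shows that the derivative in $q$ is onto. By the parametric transversality theorem [8, Chapter 3], for almost every $q$, zero is a regular value of $\Theta(\cdot,\cdot,q)$ for all of the finitely many patterns. Fix such a $q$.

If $\sum m_l=n+1$, the target has larger dimension than the domain, so $\Theta(\cdot,\cdot,q)$ has no zero. It follows that $\sum m(\eta)\le n$ at each feasible $x$. Otherwise we could discard zeros and lower multiplicities to obtain such a pattern.

The zeros of the slack, with their exact multiplicities, therefore form a pattern. Differentiation in an interior $\eta_l$ affects only the component with $i=k_l-1$. Hence the derivative in $x$ maps onto the remaining components, which is regularity. ∎

### 2.3. Interpolation weighted by the slack.

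We recall two facts about divided differences [2]. First, $\varphi[z_0,\dots,z_k]$ is the average of $\varphi^{(k)}(\sum\lambda_iz_i)/k!$ over the unit simplex. Second, if $\varphi[z_1,\dots,z_i]=0$ for $i=1,\dots,k$, then

$$
\varphi(\eta)=\varphi[z_1,\dots,z_k,\eta]\prod_{i=1}^k(\eta-z_i).\tag{2.2}
$$

Both facts allow repeated nodes. The next lemma uses the classical device of weighted Fekete points.

LEMMA 2.4. *Let $J$ be a compact interval and let $s\in C^{2k}(J)$ satisfy $s\ge0$ and $s^{(2k)}\ge\lambda>0$. Then there are $w_1,\dots,w_k\in J$ such that*

$$
s(\eta)\ge\frac{\lambda}{2^k(k+1)(2k)!}\prod_{i=1}^k(\eta-w_i)^2,\quad\forall\eta\in J.
$$

*Proof.* By adding a positive constant and passing to the limit, we may assume $s>0$. Take $z_0<\dots<z_k$ in $J$ and put $\omega_j:=\prod_{i\ne j}|z_j-z_i|$. Insert the $k$ midpoints of consecutive nodes.

The divided difference of $s$ at these $2k+1$ points is at least $\lambda/(2k)!$. Its coefficients are positive at the $z_j$ and negative at the midpoints. The product of the distances from $z_j$ to the midpoints is at least $2^{-k}\omega_j$. Dropping the negative terms gives

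$$
\sum_{j=0}^k\frac{s(z_j)}{\omega_j^2}\ge\frac{\lambda}{2^k(2k)!}.\tag{2.3}
$$

For a tuple $z$, let $D(z):=\prod_{i<j}(z_i-z_j)^2/\prod_is(z_i)$. Let $w$ maximize $D$ over $J^k$; its entries are distinct. For $\eta\notin\{w_1,\dots,w_k\}$, apply (2.3) to the points $\eta,w_1,\dots,w_k$. The $j$th term equals $D(z\setminus z_j)/D(z)$, so the term belonging to $\eta$ is the largest. This proves the inequality. ∎

PROPOSITION 2.5. *Let $\bar x$ be regular of order at most $2r$, where $r\ge1$. There are $\theta,C>0$ with the following property. Suppose that $\|x-\bar x\|\le\theta$, $\|\tilde y-y\|_{C^{2r}}\le\theta$ and $s:=\tilde y-g(x,\cdot)\ge0$ on $I$. Then $s$ has at most $n$ zeros, and for each $\varphi$ with $\|\varphi\|_{C^r}\le1$ there is $u\in\mathbb R^n$ such that*

$$
\|u\|\le C,\qquad|\varphi-u^\top A_x|\le C\sqrt s\quad\text{on }I.\tag{2.4}
$$

*Proof.* Let $\eta_l$ be the zeros of $s_{\bar x}$ and $k_l$ their multiplicities. Put $r_l:=\lceil k_l/2\rceil\le\min\{r,m(\eta_l)\}$. Choose disjoint intervals $J_l=I\cap[\eta_l-\sigma,\eta_l+\sigma]$ with $\sigma\le1$.

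If $k_l$ is even, then $s^{(2r_l)}\ge c$ on $J_l$ for small $\sigma$ and $\theta$. If $k_l$ is odd, then $\eta_l$ is an endpoint, and the same holds for the function $|\eta-\eta_l|\,s(\eta)$, which is at most $s(\eta)$ on $J_l$. In both cases Lemma 2.4 gives nodes $w_{l,i}\in J_l$ with

$$
s(\eta)\ge c\prod_{i=1}^{r_l}(\eta-w_{l,i})^2\quad\text{on }J_l.\tag{2.5}
$$

Consider the linear map

$$
u\mapsto\big((u^\top A_x)[w_{l,1},\dots,w_{l,i}]\big)_{l,\ 1\le i\le r_l}.
$$

As $\sigma,\theta\to0$, its rows tend to $A_{\bar x}^{(i-1)}(\eta_l)/(i-1)!$, uniformly in the nodes. By regularity, it has a uniformly bounded right inverse for small $\sigma$ and $\theta$. Fix such a $\sigma$ and decrease $\theta$ so that $s\ge c$ outside $\bigcup J_l$. Then $s$ has at most $\sum r_l\le n$ zeros.

Use the right inverse to choose $u$ so that these divided differences agree with those of $\varphi$. Then (2.4) follows on $J_l$ from (2.2) and (2.5), and elsewhere from $s\ge c$. ∎

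## 3. Stability of KKT pairs.

We begin with two inequalities that need no regularity.

LEMMA 3.1. *Let $\tilde P\in\mathscr U_r(\theta)$, and let $(\tilde P,v)$ and $(Q,v')$ be admissible. Take $(x,\mu)\in S(\tilde P,v)$ and $(x',\mu')\in S(Q,v')$. Put $t:=\|x'-x\|$, $\nu:=\mu'-\mu$ and $s:=-h_{\tilde P}(x,\cdot)$. Then*

$$
t^2+\int s\,d\mu'\le\int e(x,\cdot)\,d\nu+(M\epsilon_0+\|v'-v\|)\,t,\tag{3.1}
$$

$$
\Big\|\int A_x\,d\nu-(v'-v)\Big\|\le C(t+\epsilon_0).\tag{3.2}
$$

*Proof.* The two Lagrangians are strongly convex and are minimized at $x$ and $x'$. Adding their quadratic growth inequalities and using complementarity gives

$$
t^2\le(v'-v)^\top(x'-x)+\int h_{\tilde P}(x',\cdot)\,d\mu+\int h_Q(x,\cdot)\,d\mu'.
$$

The function $e(\cdot,\eta)$ is $\epsilon_0$-Lipschitz on $K$. Hence $h_{\tilde P}(x',\cdot)\le-e(x',\cdot)\le-e(x,\cdot)+\epsilon_0t$. Also $h_Q(x,\cdot)=e(x,\cdot)-s$. This proves (3.1).

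For (3.2), subtract the two inclusions in (1.2). The gradient $\nabla f$ is Lipschitz on $K$, and every element of $\partial_xh_Q(x',\eta)$ is within $\epsilon_0+Ct$ of $A_x(\eta)$. ∎

PROPOSITION 3.2. *Suppose that the solution $\bar x$ for $(P,\bar v)$ is regular of order at most $2r$, where $r\ge1$. There are $\theta,C>0$ such that the following hold, in the notation of Lemma 3.1 with $v'=v$.*

*(i) If $\|v-\bar v\|\le\theta$, $\tilde P\in\mathscr U_r(\theta)$ and $\epsilon_0\le\gamma$, then*

$$
t^2+\|\nu\|_{-r}^2\le C\Big(\Big|\int e(x,\cdot)\,d\nu\Big|+\epsilon_0^2\Big).\tag{3.3}
$$

*In particular, $S(\tilde P,v)$ is a singleton.*

*(ii) If moreover $\tilde P=P$ and $v=\bar v$, then (3.3) also holds with $\|\nu\|_{-2}$ in place of $\|\nu\|_{-r}$.*

*Proof.* Part (i). By (3.1), the solution $x$ for $(\tilde P,v)$ tends to $\bar x$ uniformly as $\theta\to0$. So Proposition 2.5 applies to $s$. Let $\|\varphi\|_{C^r}\le1$ and take $u$ from (2.4). Since $s$ vanishes on the support of $\mu$, (3.2) and the Cauchy–Schwarz inequality give

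$$
\int\varphi\,d\nu\le u^\top\!\int A_x\,d\nu+C\int\sqrt s\,d\mu'\le C(t+\epsilon_0)+C\Big(\int s\,d\mu'\Big)^{1/2}.\tag{3.4}
$$

Take the supremum over $\varphi$ and use (3.1) to obtain (3.3). The choice $Q=\tilde P$ gives uniqueness.

Part (ii). Inequality (3.4) only requires a bounded $u$ such that $\psi:=\varphi-u^\top A_{\bar x}$ vanishes at the zeros of $s$ and satisfies $\psi\le C\sqrt s$. We construct such a $u$ when $\|\varphi\|_{C^2}\le1$.

At a zero $\eta_l$ of multiplicity $k_l\le4$, prescribe $\psi^{(i)}(\eta_l)=0$ for $i<\lceil k_l/2\rceil$. If $k_l\ge5$, prescribe $\psi(\eta_l)=\psi'(\eta_l)=0$ and $u^\top A_{\bar x}''(\eta_l)=2$. By regularity, these conditions have a solution with $\|u\|\le C$.

In the first case, Taylor's formula gives $|\psi|\le C\sqrt s$ near $\eta_l$. In the second, $\psi''\le-1+C|\eta-\eta_l|$, so $\psi\le0$ on a neighborhood of $\eta_l$ that does not depend on $\varphi$. Outside these neighborhoods $s\ge c$. ∎

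An empirical error $e(x,\cdot)$ is not in $C^r$. We therefore replace it by a smooth function that is accurate near the support of $\mu$.

LEMMA 3.3. *Let $r\ge2$ and $0<\delta\le1$. Let $T=\{z_1<\dots<z_J\}\subset I$ be nonempty with gaps at least $\delta$. Let $\mu,\mu'$ be nonnegative measures on $I$ of mass at most $M$, with $d(\eta,T)\le\delta$ on the support of $\mu$. Suppose that $\phi\in C(I)$ and that affine functions $L_j$ satisfy*

$$
\|L_j\|_{C^1}\le\epsilon,\qquad|\phi-L_j|\le Wq_j\ \text{ on }I,\qquad\text{where }q_j(\eta):=\delta^2+(\eta-z_j)^2.
$$

*Then, with $\nu=\mu'-\mu$ and $C=C(r,I,M)$,*

$$
\Big|\int\phi\,d\nu\Big|\le C(\epsilon+W\delta^{2-r})\|\nu\|_{-r}+CW\delta^2.
$$

*Proof.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$. Put $L=L_1$ on $[a,z_1]$ and $L=L_J$ on $[z_J,b]$. On a gap $[z_j,z_{j+1}]$ of length $\lambda$, put

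$$
L=L_j+\chi\Big(\frac{\eta-z_j}{\lambda}\Big)(L_{j+1}-L_j).
$$

Define $q$ from the $q_j$ in the same way. Both functions are smooth, and $|\phi-L|\le Wq$.

On the gap, $q_{j+1}-q_j$ and $L_{j+1}-L_j$ are affine and bounded by $\lambda^2$ and $4W\lambda^2$. The $i$th derivatives of the terms containing $\chi$ are thus bounded by $C\lambda^{2-i}$ and $CW\lambda^{2-i}$. Since $\delta\le\lambda\le b-a$,

$$
\|q\|_{C^r}\le C\delta^{2-r},\qquad\|L\|_{C^r}\le\epsilon+CW\delta^{2-r}.
$$

Wherever $q_j$ has positive weight in $q$, we have $|\eta-z_j|\le2d(\eta,T)$. So $q\le5\delta^2$ on the support of $\mu$. The claim now follows from

$$
\Big|\int\phi\,d\nu\Big|\le\Big|\int L\,d\nu\Big|+W\int q\,d\nu+2W\int q\,d\mu.\qquad∎
$$

THEOREM 3.4. *Let Assumption 2.1 hold, and suppose that the solution for $(P,\bar v)$ is regular of order at most $2r$, where $r\ge1$. There are $\theta,C>0$ such that the following assertions hold for all $\|v-\bar v\|\le\theta$ and $\tilde P\in\mathscr U_r(\theta)$.*

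*(i) For every $Q$ with a finite first moment,*

$$
\Delta^x(Q,\tilde P,v)\le C\epsilon_0^{1/2},\qquad\Delta^\mu(Q,\tilde P,v)\le C\epsilon_0^{1/(2r)}.
$$

*(ii) If $r\ge2$, then*

$$
\mathbb E\,\Delta^x(\tilde P_N,\tilde P,v)\le CN^{-\frac r{4r-3}},\qquad\mathbb E\,\Delta^\mu(\tilde P_N,\tilde P,v)\le CN^{-\frac1{4r-3}}.\tag{3.5}
$$

*If $r=1$, both expectations are at most $CN^{-1/2}$.*

*(iii) For $\tilde P=P$ and $v=\bar v$, the two expectations are at most $CN^{-2/5}$ and $CN^{-1/5}$, whatever the value of $r$.*

*Proof.* Extending a Lipschitz test function by constants and mollifying it gives

$$
\|\nu\|_{-1}\le C\big(\delta+\delta^{1-r}\|\nu\|_{-r}\big),\qquad0<\delta\le1.\tag{3.6}
$$

Part (i). We may assume $\epsilon_0\le\min\{\gamma,1\}$. Then (3.3) gives $t+\|\nu\|_{-r}\le C\epsilon_0^{1/2}$. If $\epsilon_0>0$, apply (3.6) with $\delta=\epsilon_0^{1/(2r)}$.

Part (ii). By (2.1), the event $\{\epsilon_0>\gamma\}$ contributes at most $CN^{-1/2}$ to each expectation. We work on its complement. If $r=1$, then $|\int e(x,\cdot)\,d\nu|\le\epsilon_1\|\nu\|_{-1}$, and (3.3) and (2.1) give the result.

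Let $r\ge2$ and $\delta:=N^{-1/(4r-3)}$. Let $T$ be a maximal $\delta$-separated subset of the zeros of $s$, or $T=\{a\}$ if there are none. This set is deterministic and has at most $n$ points. Put $\phi:=e(x,\cdot)$, write $\phi'$ for its right derivative, and set

$$
L_j(\eta):=\phi(z_j)+\phi'(z_j)(\eta-z_j),\qquad W:=\sum_j\int_I\frac{|\phi'(z)-\phi'(z_j)|}{\delta^2+(z-z_j)^2}\,dz.
$$

Integration from $z_j$ to $\eta$ shows that $|\phi-L_j|\le Wq_j$. Also $\|L_j\|_{C^1}\le C\epsilon_1$. Lemma 3.3 and (3.3) yield

$$
t+\|\nu\|_{-r}\le C\big(\epsilon_1+W\delta^{2-r}+\delta\sqrt W\big).\tag{3.7}
$$

The increment $\phi'(z)-\phi'(z_j)$ is a difference of two centered empirical probabilities of an interval of length $|z-z_j|$. The densities of $G(x,\xi)$ and $Y$ are uniformly bounded on $I$, so its expected absolute value is at most $C(|z-z_j|/N)^{1/2}$. Hence

$$
\mathbb EW\le C(N\delta)^{-1/2}=C\delta^{2r-2}.
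$$

Since $N^{-1/2}\le\delta^r$, the right side of (3.7) has expectation at most $C\delta^r$. Together with (3.6), this proves (3.5).

Part (iii). Repeat the proof of (ii) with $r=2$, using Proposition 3.2(ii). ∎

## 4. Lower bounds.

We now show that the exponents in Theorem 3.4 cannot be increased.

ASSUMPTION 4.1. *Let $r\ge2$.*

*(a) Under $P$, the benchmark is independent of the returns, and $y''>0$ on $I$.*

*(b) There is a regular feasible point $\bar x$ whose slack has exactly one zero $\bar\eta$ in $I$. This zero is interior and has multiplicity $2r$.*

Both assumptions hold throughout this section. Put $\bar v:=\nabla f(\bar x)+A_{\bar x}(\bar\eta)$. Then $\bar x$ and the unit mass at $\bar\eta$ form the KKT pair for $(P,\bar v)$. The function $\rho:=s_{\bar x}/(\eta-\bar\eta)^{2r}$ is smooth and positive on $I$.

### 4.1. Splitting the contact point.

Let

$$
p(z):=z^2\quad\text{if }r=2,\qquad p(z):=\prod_{i=1}^r\Big(z-\frac i{2r}\Big)\quad\text{if }r\ge3.
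$$

For all small $\kappa>0$, the polynomial $p-\kappa$ has $r$ distinct zeros in $[-1,1]$. Given $\delta>0$ and a center $\eta_\delta$, put $\pi_\delta(\eta):=\delta^rp((\eta-\eta_\delta)/\delta)$. Let $\mu^0_\delta$ be the uniform probability measure on its zeros, counted with multiplicity.

LEMMA 4.2. *As $\delta\downarrow0$, there are $\eta_\delta\to\bar\eta$, $x^0_\delta\to\bar x$ and $P^0_\delta=P[\varphi_\delta]$ such that*

$$
-h_{P^0_\delta}(x^0_\delta,\cdot)=\pi_\delta^2\rho_\delta,\qquad\text{with }\varphi_\delta\to0\text{ and }\rho_\delta\to\rho\text{ in }C^\infty(I).
$$

*Consequently $(x^0_\delta,\mu^0_\delta)\in S(P^0_\delta,v_\delta)$ for small $\delta$, where*

$$
v_\delta:=\nabla f(x^0_\delta)+\int A_{x^0_\delta}\,d\mu^0_\delta\to\bar v.
$$

*Either of the following can be arranged: (A) $P^0_\delta=P$; (B) $v_\delta=\bar v$. If $r=2$, both can be arranged at once.*

*Proof.* If $r=2$, take $\eta_\delta=\bar\eta$, $x^0_\delta=\bar x$ and $\varphi_\delta=0$. Now let $r\ge3$.

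For (A), list the zeros of $p^2$ with multiplicity as $\alpha_1,\dots,\alpha_{2r}$. The map

$$
F(x,\eta,\delta):=\big(s_x[\eta+\delta\alpha_1,\dots,\eta+\delta\alpha_i]\big)_{i=1}^{2r}
$$

is smooth and vanishes at $(\bar x,\bar\eta,0)$. At this point, the first $2r-1$ rows of its Jacobian in $(x,\eta)$ are $(-A^{(i-1)}_{\bar x}(\bar\eta)^\top/(i-1)!,\,0)$. They are independent by regularity. The last row has the nonzero $\eta$-entry $s_{\bar x}^{(2r)}(\bar\eta)/(2r-1)!$.

The implicit function theorem gives $(x^0_\delta,\eta_\delta)\to(\bar x,\bar\eta)$ with $F=0$. The factorization follows from (2.2), and the convergence of $\rho_\delta$ follows from the integral formula for divided differences.

For (B), take $\eta_\delta=\bar\eta$ and $\rho_\delta=\rho$. Let $x^0_\delta$ minimize $f(x)-\bar v^\top x+\int g(x,\cdot)\,d\mu^0_\delta$. This function is strongly convex and its gradient at $\bar x$ is $O(\delta)$, so $x^0_\delta\to\bar x$. Put $\varphi_\delta:=g(x^0_\delta,\cdot)+\pi_\delta^2\rho-y$. ∎

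### 4.2. Two benchmarks that are hard to distinguish.

We change the constant term of $\pi_\delta$ near its zeros. This preserves the first $r-1$ moments of the zeros and changes the $r$th by an amount of order $\delta^r$. Write $\chi^2(P^1,P^0):=\int(dP^1/dP^0-1)^2dP^0$.

PROPOSITION 4.3. *Fix a sufficiently small $\theta>0$ and either construction in Lemma 4.2. There are $c_0,C_0>0$ such that, for all small $\delta$, there is a measure $P^1_\delta$ with $P^0_\delta,P^1_\delta\in\mathscr U_r(\theta)$ and*

$$
\epsilon_0(P^1_\delta,P^0_\delta)\le C_0\delta^{2r},\qquad\chi^2(P^1_\delta,P^0_\delta)\le C_0\delta^{4r-3}.\tag{4.1}
$$

*Moreover, the KKT pair $(x^1_\delta,\mu^1_\delta)$ for $(P^1_\delta,v_\delta)$ satisfies*

$$
\|x^1_\delta-x^0_\delta\|\ge c_0\delta^r,\qquad\|\mu^1_\delta-\mu^0_\delta\|_{-1}\ge c_0\delta.\tag{4.2}
$$

*Proof.* We drop the subscript $\delta$ from measures and solutions, and write $A:=A_{x^0}$ and $z:=(\eta-\eta_\delta)/\delta$.

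*Step 1: the second benchmark.* Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. For $0<\kappa\le2^{-r-1}$, put

$$
s^*:=\delta^{2r}\big(p(z)-\kappa\psi(z)\big)^2\rho_\delta,\qquad\beta:=s^*-\pi_\delta^2\rho_\delta.
$$

The function $\beta$ is supported in $\{|z|\le2\}$, and

$$
\sup|\beta^{(i)}|\le C\kappa\delta^{2r-i},\qquad0\le i\le2r,\tag{4.3}
$$

with $C$ independent of $\kappa$ and $\delta$. Fix $\kappa$ so small that $C\kappa\le\theta/2$ and $p-\kappa$ has $r$ distinct zeros in $[-1,1]$.

Obtain $P^1$ from $P^0$ by adding $\beta''$ to the density of $Y$. Under $P^0$ that density is bounded away from zero on $I$. So $P^1$ is a probability measure in $\mathscr U_r(\theta)$ for small $\delta$, and $\chi^2(P^1,P^0)\le C\int(\beta'')^2$. Also $h_{P^1}-h_{P^0}=-\beta$. Thus (4.3) gives (4.1).

*Step 2: an auxiliary KKT pair.* Under $P^1$, the point $x^0$ has slack $s^*\ge0$. Put $\pi^*:=\pi_\delta-\kappa\delta^r$, and let $\mu^*$ be the uniform probability measure on its zeros $\eta^*_1,\dots,\eta^*_r$. The slack $s^*$ vanishes at these points. Therefore

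$$
(x^0,\mu^*)\in S(P^1,v^*),\qquad v^*:=v_\delta+\int A\,d(\mu^*-\mu^0).
$$

The polynomials $\pi^*$ and $\pi_\delta$ differ by a constant. By Newton's identities, $\mu^*$ and $\mu^0$ have equal moments of orders $0,\dots,r-1$. Taylor's formula gives

$$
\|v^*-v_\delta\|\le C\delta^r.\tag{4.4}
$$

For $|z|\ge1$ we have $|p(z)|\ge2^{-r}\ge2\kappa$, and hence $|p-\kappa\psi|\ge|p-\kappa|/3$. For $|z|\le1$ the two expressions $p-\kappa\psi$ and $p-\kappa$ agree. Thus

$$
|\pi^*|\le C\sqrt{s^*}\quad\text{on }I.\tag{4.5}
$$

*Step 3: the solution moves.* Since $r\le2r-2$, the vectors $A_{\bar x}^{(i)}(\bar\eta)$, $0\le i\le r$, are independent. As in the proof of Proposition 2.5, there is $u$ with $\|u\|\le C$ such that

$$
(u^\top A)[\eta^*_1,\dots,\eta^*_i]=0\quad(1\le i\le r),\qquad(u^\top A)[\eta^*_1,\dots,\eta^*_r,\eta_\delta]=1.
$$

By (2.2), $u^\top A=\pi^*\omega$, where $\omega$ is uniformly bounded, uniformly Lipschitz, and equal to $1$ at $\eta_\delta$. On the support of $\mu^0$ we have $\pi^*=-\kappa\delta^r$. Hence, for small $\delta$,

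$$
u^\top(v^*-v_\delta)=\kappa\delta^r\int\omega\,d\mu^0\ge\kappa\delta^r/2.\tag{4.6}
$$

Let $t:=\|x^1-x^0\|$. Apply Lemma 3.1 to $(x^0,\mu^*)\in S(P^1,v^*)$ and $(x^1,\mu^1)\in S(P^1,v_\delta)$. Here $e=0$, so (3.1) and (4.4) give $\int s^*d\mu^1\le C\delta^rt$. By (3.2), (4.5) and (4.6),

$$
\kappa\delta^r/2\le Ct+\int|u^\top A|\,d\mu^1\le Ct+C(\delta^rt)^{1/2}.
$$

This implies $t\ge c\delta^r$.

*Step 4: the multiplier moves.* Apply (3.1) to $(x^0,\mu^0)\in S(P^0,v_\delta)$ and $(x^1,\mu^1)\in S(P^1,v_\delta)$. By (4.3),

$$
t^2\le C\delta^{2r-1}\|\mu^1-\mu^0\|_{-1}+C\delta^{2r}t.
$$

For small $\delta$, the last term is at most $t^2/2$. Since $t\ge c\delta^r$, the second bound in (4.2) follows. ∎

### 4.3. Sampling.

The minimax bound below is a standard two-point argument. To obtain a lower bound at $P$ itself, we combine it with the uniform upper bound (3.5), in the spirit of Brown and Low [3].

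THEOREM 4.4. *Let Assumptions 2.1 and 4.1 hold, and let $\theta>0$ be sufficiently small. Write $(x(\tilde P,v),\mu(\tilde P,v))$ for the unique KKT pair. There is $c>0$ such that the following assertions hold.*

*(i) There are $v_N\to\bar v$ such that, for all large $N$, with probability at least $c$, the set $S(P_N,v_N)$ is nonempty and every pair $(x_N,\mu_N)$ in it satisfies*

$$
\|x_N-x(P,v_N)\|\ge cN^{-\frac r{4r-3}},\qquad\|\mu_N-\mu(P,v_N)\|_{-1}\ge cN^{-\frac1{4r-3}}.
$$

*If $r=2$, one may take $v_N=\bar v$.*

*(ii) For all large $N$ and all estimators $\hat x_N,\hat\mu_N$ based on $N$ independent observations,*

$$
\sup_{\tilde P\in\mathscr U_r(\theta)}\tilde P^{\otimes N}\Big(\|\hat x_N-x(\tilde P,\bar v)\|\ge cN^{-\frac r{4r-3}}\Big)\ge c,
$$

$$
\sup_{\tilde P\in\mathscr U_r(\theta)}\tilde P^{\otimes N}\Big(\|\hat\mu_N-\mu(\tilde P,\bar v)\|_{-1}\ge cN^{-\frac1{4r-3}}\Big)\ge c.
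$$

*(iii) There are $v_k\to\bar v$ and $Q_k$ with $0<\epsilon_0(Q_k,P)\to0$ such that*

$$
\Delta^x(Q_k,P,v_k)\ge c\,\epsilon_0(Q_k,P)^{1/2},\qquad\Delta^\mu(Q_k,P,v_k)\ge c\,\epsilon_0(Q_k,P)^{1/(2r)}.
$$

*Proof.* Take $\theta$ small enough for Theorem 3.4 and Proposition 4.3. Let $\delta:=\Lambda N^{-1/(4r-3)}$ with a constant $\Lambda\ge1$, and put $\mathbb P^i:=(P^i_\delta)^{\otimes N}$. For any event $E$, the Cauchy–Schwarz inequality and (4.1) give

$$
\mathbb P^1(E)^2\le\mathbb P^0(E)\big(1+\chi^2(P^1_\delta,P^0_\delta)\big)^N\le\mathbb P^0(E)\exp(C_0\Lambda^{4r-3}).\tag{4.7}
$$

Part (i). Use construction (A) and put $v_N:=v_\delta$. Let $Q$ be the empirical measure of the observations, and let

$$
E:=\big\{\Delta^x(Q,P^1_\delta,v_\delta)<c_0\delta^r/2,\ \ \Delta^\mu(Q,P^1_\delta,v_\delta)<c_0\delta/2\big\}.
$$

For large $N$, (3.5) applies to $(P^1_\delta,v_\delta)$. Markov's inequality gives $\mathbb P^1(E)\ge1-C(\Lambda^{-r}+\Lambda^{-1})$, with $C$ independent of $\Lambda$. Fix $\Lambda$ so that this is at least $1/2$.

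Since $P^0_\delta=P$, (4.7) gives $P^{\otimes N}(E)\ge c$. For large $N$ both thresholds in $E$ are less than $1$, so KKT pairs exist on $E$. The lower bounds follow from (4.2) and the triangle inequality.

Part (ii). Use construction (B) with $\Lambda=1$, and let $E:=\{\|\hat x_N-x^1_\delta\|<c_0\delta^r/2\}$. If $\mathbb P^1(E)\le1/2$, the claim holds at $P^1_\delta$. Otherwise (4.7) and (4.2) show that it holds at $P^0_\delta$. The proof for $\hat\mu_N$ is the same.

Part (iii). Use construction (A), take $Q_k=P^1_{\delta_k}$ with $\delta_k\downarrow0$, and combine (4.1) with (4.2). ∎

REMARK 4.5. For $r=2$, part (i) concerns one fixed problem. It has smooth data, a strongly convex objective, a Slater point, one active constraint with nonzero gradient, and a unique positive multiplier. Its empirical solutions converge at the exact rate $N^{-2/5}$, although $\mathbb E\,\mathscr D_S(P_N,P)=O(N^{-1/2})$. These conditions therefore do not give a bound for the solutions that is linear in $\mathscr D_S$. This does not contradict [11, Theorem 5.2], whose linear bound assumes metric regularity.

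## 5. Dependence on the dimension.

It remains to show that contacts of the largest order allowed by Definition 2.2 occur, and that they persist under changes of the benchmark.

ASSUMPTION 5.1. *The returns have finite second moments and $g$ is smooth. There are $\bar x$ and $\bar\eta\in(a,b)$ such that $G(\bar x,\xi)$ has a positive density on $I$ and the vectors $A^{(i)}_{\bar x}(\bar\eta)$, $0\le i<n$, are linearly independent.*

If $A_{\bar x}$ is analytic, a suitable $\bar\eta$ exists whenever its components are linearly independent functions. The condition excludes jointly normal returns for $n\ge3$, because $g$ then depends on $x$ only through a mean and a variance.

Here is an example with bounded returns for every $n\ge3$. Let $I=[0,1]$ and let $R$ be uniform on the coordinate vectors. Let $R_0$ be independent of $R$, with a smooth compactly supported density and with distribution function $(t/4)^{n-1}$ on $[1,3]$. At $\bar x_i=-1-i/n$, the outcome has a positive density on $I$, and the components of $A_{\bar x}$ are nonzero multiples of $(\eta+1+i/n)^{n-1}$. These form a basis of the polynomials of degree less than $n$, so Assumption 5.1 holds.

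By an *open ball of benchmarks* we mean a set $\{P_0[\varphi]:\varphi\in C^\infty(I),\ \|\varphi\|_{C^k}<\theta\}$ with $k\ge2$ and small $\theta>0$. By Proposition 2.3, regular measures are dense in every such set.

LEMMA 5.2. *Let Assumptions 2.1(a) and 5.1 hold, and let $2\le r\le\lceil n/2\rceil$. Then Assumptions 2.1 and 4.1 hold on an open ball of benchmarks.*

*Proof.* Start with $Y$ an independent copy of $G(\bar x,\xi)$. For small $\kappa>0$, Section 2.2 gives a measure $P_0$ whose benchmark density is positive on $I$ and under which

$$
s_{\bar x}(\eta)=\kappa(\eta-\bar\eta)^{2r}\quad\text{on }I.
$$

The point $\bar x$ is regular because $2r-1\le n$. If $u^\top A_{\bar x}(\bar\eta)<0$, then $\bar x+\sigma u$ is a Slater point for small $\sigma>0$. It remains one for nearby benchmarks.

Consider the equations $(s_x+\varphi)^{(i)}(\hat\eta)=0$, $0\le i<2r$. As in Lemma 4.2, their Jacobian in $(x,\hat\eta)$ is onto at $(\bar x,\bar\eta)$ when $\varphi=0$. Hence they have a solution near $(\bar x,\bar\eta)$ whenever $\|\varphi\|_{C^{2r+1}}$ is small. By Taylor's formula, the slack at this solution is $(\eta-\hat\eta)^{2r}$ times a function uniformly close to $\kappa$. Linear independence persists by continuity. ∎

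THEOREM 5.3. *Let $n\ge3$ and $r=\lceil n/2\rceil$.*

*(i) Let $P$ be regular and let Assumption 2.1 hold. For every bounded set $V$, there is $C$ such that*

$$
\sup_{v\in V}\mathbb E\,\Delta^x(P_N,P,v)\le CN^{-\frac r{4r-3}},\qquad\sup_{v\in V}\mathbb E\,\Delta^\mu(P_N,P,v)\le CN^{-\frac1{4r-3}},\tag{5.1}
$$

*and, for all $Q$ with a finite first moment,*

$$
\sup_{v\in V}\,(\Delta^x+\Delta^\mu)(Q,P,v)\le C\,\mathscr D_S(Q,P)^{1/(2r)}.\tag{5.2}
$$

*For each fixed $v$, the two expectations are $O(N^{-2/5})$ and $O(N^{-1/5})$.*

*(ii) Let Assumptions 2.1(a) and 5.1 hold. There is an open ball of benchmarks, independent of the returns, with the following property. For each $P$ in it there is a bounded set $V$ for which both inequalities in (5.1) hold in the reverse direction for large $N$, with a positive constant in place of $C$. The same is true of (5.2) along a sequence with $0<\mathscr D_S(Q,P)\to0$. The minimax bounds of Theorem 4.4(ii) hold at each such $P$.*

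*(iii) Under the assumptions of (ii), there is an open ball of benchmarks such that each $P$ in it has a fixed vector $v$ for which*

$$
\mathbb E\,\Delta^x(P_N,P,v)\asymp N^{-2/5},\qquad\mathbb E\,\Delta^\mu(P_N,P,v)\asymp N^{-1/5}.
$$

*Proof.* Part (i). Every feasible point is regular of order at most $2r$. Apply Theorem 3.4 at each point of the closure of $V$ and take a finite subcover.

Part (ii). Combine Lemma 5.2 with Theorem 4.4.

Part (iii). Apply Lemma 5.2, Theorem 3.4 and Theorem 4.4(i) with $2$ in place of $r$. ∎

For $n\le2$, every regular point has order at most $2$. The proof of part (i) then gives the uniform rate $N^{-1/2}$ for both solutions and multipliers. Thus three is the smallest dimension in which this rate can fail for a regular measure under Assumption 2.1.
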